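# Sequential Lottery Design for Public Goods with Arbitrarily Small Rewards per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classic lottery finances the optimal level of a public good only in the limit of an infinite reward, and without concave benefits even that can fail. We study sequences of lotteries in which each round, at random, either builds a whole unit of the good or returns the investments. The planner needs only upper bounds on the problem data and an arbitrarily small expected subsidy. The players are far-sighted, do not discount, and know each other's preferences. For risk-neutral players with arbitrary nondecreasing benefit functions, every such sequence has a unique equilibrium, even among correlated equilibria. Suppose there are $N$ players and the optimal level is at most $K$. Among sequences with classic odds, the infimum of the total reward that guarantees a welfare loss of at most $\varepsilon$ is exactly $K+(N+1)^2K^2/(4N\varepsilon)$, provided that $\varepsilon\le K$ and the bound on total benefits is at least $4K$. The infimum is approached with arbitrarily small rewards per round, and the outcome is then approximately in the core. With perturbed odds, $\log_2(1+K/\varepsilon)$ rounds are necessary and sufficient, up to rounding. A descending sequence extends uniqueness and approximate core stability to risk aversion, income effects and wealth limits.

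## I. Introduction

Agents that share an infrastructure all gain when it improves, yet each prefers that the others pay. Mechanism design can remove this conflict when the agents know each other's preferences, even if the designer does not [1]–[3]. The general mechanisms, however, address a fixed list of named agents and impose transfers on them. A lottery asks for much less. Anyone may buy tickets, anyone may abstain, and all tickets are treated alike.

The theory of public-good lotteries begins with Morgan [4]. For risk-neutral players with concave benefits, a fixed reward raises provision, and the optimum is approached as the reward tends to infinity. Later designs reach the optimum with a finite reward by biasing the odds [5], [6] or by pricing tickets nonlinearly [7]. Kim and Zhu [8] pose the bi-level problem of finding the least reward and perturbation that induce the optimum. Their perturbations must add up to the optimal level, and a player may be fined. All these finite-reward designs are computed from the benefit functions, and all assume concavity. Concavity excludes fixed costs and thresholds, and its failure is also a recognized difficulty for quadratic funding [9, Sec. 5.5].

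A second line of work refunds contributions when a target is missed. Bagnoli and Lipman [10] build a good unit by unit and implement the core, but only under a strong equilibrium refinement that experiments did not support [11]. Refund bonuses remove the equilibrium in which nobody contributes to a threshold project [12], [13]. Gradual contributions without refunds can support nearly efficient equilibria, which may coexist with inefficient ones [14].

**Contributions.** We replace the single lottery by a sequence of anonymous, voluntary rounds without fines. Two features differ from [4]: proceeds become public good at random and in whole units, and an undersubscribed round succeeds with a small probability. The players know each other's preferences and do not discount. The planner knows $N$, a bound $K$ on the optimal level, and a bound $B$ on total benefits. Results 1–3 concern risk-neutral players with arbitrary nondecreasing benefits.

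1. Every sequence has exactly one equilibrium, with no refinement (Theorem IV.2).
2. Among all sequences with classic odds, adaptive ones included, we find the exact infimum of the total reward needed for a loss $\varepsilon\le K$, when $B\ge4K$. It is approached by repeating one arbitrarily small lottery. Every group then obtains nearly as much as it could alone (Theorem V.1).
3. Perturbed odds allow a bisection that approaches the *global* optimum exponentially fast. When $B\geq 2K$, no sequence is faster (Theorem V.2).
4. A descending sequence gives a unique, approximately core-stable equilibrium for utilities that are smooth and concave in money and nondecreasing in the good (Theorem V.3).

Several ingredients are borrowed. Unit-by-unit provision comes from [10], and the perturbed denominator from [8]. A single round has the form of Nash's smoothed demand game [15], or of a subscription game with an uncertain threshold [16], [17]. Our uniqueness proof adapts the first-order method of [18], [19] to payoffs that are not concave. Reaching the core by mutually beneficial steps is a classical idea; see [20].

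**Paper organization.** Section II recalls the classic lottery. Section III defines sequential lotteries and the design problems. Section IV analyzes the players' equilibrium, and Section V solves the planner's problems. Section VI works through an example.

## II. Preliminaries

### A. Payoff model

Let $\mathcal V=\{1,\dots,N\}$ be the set of players. The public good $G$ is measured by its cost. Player $i$ is risk-neutral and receives $h_i(G)$ minus its net payment. In the classic lottery with reward $R>0$, player $i$ invests $s_i\ge0$ and obtains
$$\frac{s_i}{\bar s}R+h_i(\bar s-R)-s_i,\qquad \bar s\triangleq\sum_{j}s_j, \tag{1}$$
if $\bar s\ge R$. Otherwise the lottery is cancelled and all payoffs are zero. The planner moves first, and the players then play a Nash equilibrium.

### B. Social optimum

For a nonempty group $\mathcal A\subseteq\mathcal V$, define
$$W_{\mathcal A}(G)\triangleq\sum_{i\in\mathcal A}h_i(G)-G,\qquad W^*_{\mathcal A}\triangleq\sup_{G\ge0}W_{\mathcal A}(G).$$
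Thus $W^*_{\mathcal V}$ is the socially optimal payoff, and $W^*_{\mathcal A}$ is what the group could obtain alone. Fix $K,B>0$.

**Assumption II.1.** Each $h_i$ is nondecreasing with $h_i(0)=0$. Moreover, $\sum_ih_i(K)\le B$ and $W^*_{\mathcal V}=\sup_{0\le G\le K}W_{\mathcal V}(G)$.

We call such profiles *admissible*. Neither concavity nor continuity is required. Raising the level adds no more to $W_{\mathcal A}$ than to $W_{\mathcal V}$, so every $W^*_{\mathcal A}$ is also a supremum over $[0,K]$.

### C. Limitations

With smooth, strictly concave benefits, lottery (1) is efficient only as $R\to\infty$ [4]. Under Assumption II.1 it can fail for every reward. Take
$$N=2,\qquad h_1(G)=\tfrac32\,\mathbf 1\{G\ge1\},\qquad h_2(G)=\tfrac32\,\mathbf 1\{G\ge2\}. \tag{2}$$
The optimal payoff is $1$, attained at $G=2$. The net payment in (1) is $s_i(1-R/\bar s)$. Suppose $G\ge2$. If $s_1>0$, player 1 gains by investing slightly less. If $s_1=0$, player 2 pays $G>3/2$ and gains by withdrawing. Hence, for every $R$, every pure equilibrium has $G<2$ and aggregate payoff at most $1/2$.

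## III. Optimal sequential lottery design

### A. Sequential payoff model

A *round* has a reward $R>0$ and a perturbation $c\ge0$. It offers a *unit* $\Delta\triangleq R+c$ of the public good. The players invest simultaneously. With probability $\pi(\bar s)$ the round *succeeds*: the planner keeps the investments and builds the unit. Otherwise the investments are returned. With $x\triangleq\bar s-\Delta$ and a parameter $\eta\in(0,1]$, set
$$\pi(\bar s)\triangleq\begin{cases}\dfrac{x}{x+R}, & x\ge\eta R,\\[2mm] \dfrac{\eta}{1+\eta}\exp\Big(\dfrac{x-\eta R}{\eta(1+\eta)R}\Big), & x<\eta R.\end{cases} \tag{3}$$

For $x\ge\eta R$, the expected amount returned to player $i$ is $s_iR/(\bar s-c)$.

When $c=0$, this is the reward term of (1), and we call the round *classic*. The planner could equally raffle the fixed reward $R$, keep the net profit $x$, and build the unit with probability $\pi$, at expected cost $\pi R\le x$. The players' expected payoffs would be the same. Returning the investments spares the planner that gamble.

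When $c>0$, the expression is the perturbed share of [8] without the deduction in the numerator, so no fine arises. In this case $R$ is only a parameter of the odds.

The function $\pi$ is continuously differentiable, with $0<\pi<1$ and $\pi'>0$. The ratio
$$m(\bar s)\triangleq\frac{\pi(\bar s)}{\pi'(\bar s)}=\frac{\hat x(\hat x+R)}{R},\qquad \hat x\triangleq\max\{x,\eta R\},$$
is positive, continuous and nondecreasing. Direct substitution gives
$$\begin{aligned}&(1-\pi)m=x\ \text{ and }\ \pi m=x^2/R &&\text{if } x\ge\eta R,\\ &m\le2\eta R\ \text{ and }\ \pi m\le\eta^2R &&\text{if } x<\eta R.\end{aligned} \tag{4}$$

A *schedule* is a finite binary tree, announced in advance, with a round at each internal node $a$. Play moves to $a^+$ after a success and to $a^-$ after a failure. Let $G_a$ be the sum of the units built before $a$. At a leaf $a$, player $i$ receives $h_i(G_a)$ minus its investments in the successful rounds. The *total reward* $\bar R$ is the largest sum of rewards along a path. A schedule is classic if all its rounds are.

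The planner pays out of pocket only when a round succeeds with $x<0$. By (3), the expected shortfall $\pi|x|$ is then at most $\eta^2R$. Hence, whatever the players do,
$$\text{expected subsidy}\le\eta^2\bar R. \tag{5}$$

### B. Low-level decision making: correlated equilibrium

The players observe which rounds succeed. A pure strategy specifies an investment at every internal node.

**Definition III.1.** An *equilibrium* is a probability distribution over strategy profiles under which no player gains by replacing its strategy with a measurable function of that strategy.

This is correlated equilibrium. It includes all pure and mixed Nash equilibria, whether subgame perfect or not. Equilibrium payoffs are finite, because payoffs are bounded above and investing nothing gives a bounded payoff.

### C. High-level decision making: social optimum

Let $V_i$ be the equilibrium payoff of player $i$, which Theorem IV.2 shows to be unique. Define
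$$\mathrm{Loss}_{\mathcal A}\triangleq W^*_{\mathcal A}-\sum_{i\in\mathcal A}V_i .$$
Any money left with the planner counts as lost. If all these losses are small, the outcome is approximately in the core.

A schedule is *$\varepsilon$-efficient* if, for all sufficiently small $\eta$, every admissible profile has $\mathrm{Loss}_{\mathcal V}\le\varepsilon$. By (5), the subsidy can then be made arbitrarily small. The planner's first problem is
$$\bar R^*(\varepsilon)\triangleq\inf\{\bar R:\ \text{the schedule is classic and }\varepsilon\text{-efficient}\}. \tag{6}$$
The second is to minimize the number of rounds when perturbations are allowed.

## IV. Analysis of low-level equilibrium

Theorem IV.1 treats one round. Property (P1) gives uniqueness. Property (P2) says that a group which leaves much of a unit's surplus unrealized must be gaining a lot from the round. Property (P3) shows that this relation is tight for identical players. Write
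$$\nu_n\triangleq(n+1)^2/n,$$
which is increasing for real $n\ge1$.

**Theorem IV.1.** Fix a round. Let the action set $\mathcal S_i$ be $[0,\infty)$ or $[0,w_i]$ with $w_i>0$. Let $f_i$ be concave and continuously differentiable on $\mathcal S_i$, with $f_i'<0$.

**(P1)** The game with payoffs $\pi(\bar s)f_i(s_i)$ has exactly one equilibrium, and it is a pure profile $s^*$.

Now let $\mathcal S_i=[0,\infty)$ and $f_i(s_i)=v_i-s_i$. Let $\rho_i$ be the equilibrium payoff of player $i$. For a group $\mathcal A$ of $n$ players, put $\rho=\sum_{i\in\mathcal A}\rho_i$ and $D=\sum_{i\in\mathcal A}v_i-\Delta-\rho$.

**(P2)** If all $v_i\ge0$, then $0\le\rho_i\le v_i$ and $D\le\sqrt{\nu_nR\rho}+3n\eta R$.

**(P3)** If all $v_i$ are equal and $\mathcal A=\mathcal V$, then $\rho\le N\eta^2R$ or $D=\sqrt{\nu_NR\rho}$.

*Proof.* (P1) Let $I_i=\{0\}\cup\{s_i\in\mathcal S_i:f_i(s_i)\ge0\}$, a compact interval. To the right of $I_i$, the payoff has derivative $\pi'f_i+\pi f_i'<0$. Such actions are strictly dominated by $\max I_i$, so every equilibrium is supported on $I=\prod_iI_i$.

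Put $\psi_i=f_i/|f_i'|$. This function is continuous and strictly decreasing on $I_i$. Indeed, unless $I_i$ is a single point, the numerator is nonnegative and strictly decreasing there, while the denominator is nondecreasing. We have
$$\frac{\partial}{\partial s_i}\big[\pi(\bar s)f_i(s_i)\big]=\pi'(\bar s)\,|f_i'(s_i)|\,\big(\psi_i(s_i)-m(\bar s)\big). \tag{7}$$

Let $\sigma_i(\mu)$ be the point of $I_i$ at which $\psi_i$ is closest to $\mu$. It is continuous and bounded in $\mu$. By the intermediate value theorem, some $S\ge0$ satisfies $S=\sum_i\sigma_i(m(S))$. Put $s_i^*=\sigma_i(m(S))$, so that $\bar s^*=S$. By construction,
$$(s_i^*-s_i)\big(\psi_i(s_i^*)-m(\bar s^*)\big)\ge0\quad\text{for all }s_i\in I_i.$$
Therefore every $s\in I$ with $s\ne s^*$ satisfies
$$\begin{aligned}\sum_i(s_i^*-s_i)\big(\psi_i(s_i)-m(\bar s)\big)\ \ge\ &\sum_i(s_i^*-s_i)\big(\psi_i(s_i)-\psi_i(s_i^*)\big)\\&+(\bar s^*-\bar s)\big(m(\bar s^*)-m(\bar s)\big)\ >\ 0.\end{aligned} \tag{8}$$
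Apply (8) to profiles that differ from $s^*$ only in coordinate $i$. With (7), it shows that the payoff of player $i$ increases as $s_i$ moves toward $s_i^*$. So $s^*$ is an equilibrium.

Now take any equilibrium. For $0<\lambda\le|f_i'(0)|$, the deviation
$$s_i\mapsto s_i+\lambda\,\frac{s_i^*-s_i}{|f_i'(s_i)|}$$
stays in $I_i$ and is not profitable. Differentiate at $\lambda=0$, which is allowed under the expectation because $I$ is compact. By (7),
$$\mathbb E\big[\pi'(\bar s)(s_i^*-s_i)(\psi_i(s_i)-m(\bar s))\big]\le0 .$$
Sum over $i$. Since $\pi'>0$, inequality (8) forces $s=s^*$ almost surely.

From now on, $x$, $\pi$ and $m$ are evaluated at $s^*$. The first-order conditions are
$$\psi_i(s_i^*)\ge m\ \text{ if }s_i^*>0,\qquad \psi_i(s_i^*)\le m\ \text{ if }s_i^*<\sup\mathcal S_i. \tag{9}$$

(P2) For $f_i=v_i-s_i$, conditions (9) give
$$s_i^*=\max\{v_i-m,0\},\qquad \rho_i=\pi\min\{v_i,m\}. \tag{10}$$
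Hence $0\le\rho_i\le v_i$. Let $\kappa=\sum_{i\in\mathcal A}\min\{v_i,m\}/m\in[0,n]$. Then
$$\rho=\kappa\pi m,\qquad D=\sum_{i\in\mathcal A}s_i^*-\Delta+\kappa(1-\pi)m. \tag{11}$$
We apply (4) in three cases.

- If $x<\eta R$, then $D\le x+nm\le3n\eta R$.
- If $x\ge\eta R$ and $\kappa\ge1$, then $\rho=\kappa x^2/R$ and $D\le(1+\kappa)x=\sqrt{\nu_\kappa R\rho}\le\sqrt{\nu_nR\rho}$.
- If $x\ge\eta R$ and $\kappa<1$, then no member of $\mathcal A$ invests. So $D\le\kappa x=\sqrt{\kappa R\rho}\le\sqrt{\nu_nR\rho}$.

(P3) Formulas (10) and (11) hold for $v_i$ of either sign. If $x<\eta R$, then $\rho\le N\pi m\le N\eta^2R$. Otherwise $\bar s^*>0$, so all players invest and $\kappa=N$. Then $\rho=Nx^2/R$ and $D=(N+1)x=\sqrt{\nu_NR\rho}$. ∎

The next theorem passes to schedules. Call a schedule *nested* if every path has the same rounds $1,\dots,T$ and each unit $\Delta_k$ is an integer multiple of $\Delta_{k+1}$.

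**Theorem IV.2.** Suppose Assumption II.1 holds.

**(P4)** Every schedule has exactly one equilibrium, and it is pure. Its continuation payoffs, which exclude past payments, are $V_i(a)=h_i(G_a)$ at the leaves and
$$V_i(a)=V_i(a^-)+\rho_i \tag{12}$$
elsewhere. Here $\rho_i$ is given by Theorem IV.1 with $v_i=V_i(a^+)-V_i(a^-)$.

**(P5)** In a nested schedule, started from any level of the good, all $v_i$ are nonnegative at every node.

*Proof.* (P4) Define $s^*(a)$ by backward induction from (12). Against this profile each player faces a finite-horizon decision problem, and the same induction solves it. So the profile is an equilibrium.

Take any equilibrium and any internal node $a$. Suppose the equilibrium agrees almost surely with $s^*$ strictly below $a$. The payoff of player $i$ then depends on the investments $s(a)$ only through the term
$$P_a\,\pi(\bar s(a))\,\big(v_i-s_i(a)\big).$$
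Here $P_a$ is the probability of reaching $a$. It is common to all players, depends only on investments above $a$, and is positive because $0<\pi<1$.

Reweight the equilibrium distribution by $P_a/\mathbb E[P_a]$. No deviation that changes only $s_i(a)$ is profitable, so the reweighted law of $s(a)$ is an equilibrium of the round. By (P1) it is concentrated at $s^*(a)$. Since $P_a>0$, the original law is too. Induction toward the root completes the proof.

(P5) Let $V_i^k(G)$ be the continuation payoff before round $k$ at level $G\ge0$, with $V_i^{T+1}=h_i$. We claim that $V_i^{k+1}(G+\Delta_k)\ge V_i^{k+1}(G)$ for all $i$ and $G$. This holds for $k=T$. If it holds for $k$, then $0\le\rho_i\le v_i$ gives
$$V_i^k(G)\le V_i^{k+1}(G+\Delta_k)\le V_i^k(G+\Delta_k).$$
Iterating $\Delta_{k-1}/\Delta_k$ times proves the claim for $k-1$. ∎

If the investments are disclosed after each round, backward induction with (P1) shows that the same profile is the only subgame perfect equilibrium.

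For a fixed group $\mathcal A$, put $Y(a)\triangleq\sum_{i\in\mathcal A}V_i(a)-G_a$. At a leaf this equals $W_{\mathcal A}(G_a)$, and at the root it is the group's payoff. By (12), the quantities in (P2) and (P3) are
$$\rho=Y(a)-Y(a^-),\qquad D=Y(a^+)-Y(a). \tag{13}$$
Thus (P2) and (P3) control the group's total payoff without reference to how it is divided.

## V. Solution of the high-level design problems

### A. Least total reward

The *uniform schedule* repeats the classic round with reward $R=K/J$ a total of $T$ times, where $J$ is a positive integer. It is nested.

**Theorem V.1.** Fix $\bar R>K$ and take $T=\lfloor\bar R/R\rfloor$. Under the uniform schedule, every group $\mathcal A$ of $n$ players satisfies
$$\mathrm{Loss}_{\mathcal A}\le\frac{\nu_nK^2}{4(\bar R-K)}+3n\eta K+o(1) \tag{14}$$
as $J\to\infty$, uniformly over admissible profiles and over $\eta$. If $0<\varepsilon\le K$ and $B\ge4K$, then
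$$\bar R^*(\varepsilon)=K+\frac{(N+1)^2K^2}{4N\varepsilon}, \tag{15}$$
and this value is unchanged by any positive cap on the reward per round.

*Proof.* We prove a finite upper bound and a matching lower bound. Define nonnegative sequences by
$$b_0=0,\quad b_q=\tfrac12+\sqrt{b_{q-1}^2+\tfrac14};\qquad z_0=B/R,\quad z_p+z_p^2=z_{p-1}.$$
The first is the sequence in Nesterov's accelerated method [21]. It satisfies $b_q^2-b_{q-1}^2=b_q$.

**Claim 1.** If $T\ge J$, the uniform schedule has
$$\mathrm{Loss}_{\mathcal A}\le\nu_nR\,b_J^2\,z_{T-J+1}+R+3n\eta K.$$

*Proof.* Fix a target $j\in\{0,\dots,J\}$. For $0\le q\le j$, let $L(t,q)$ be $W_{\mathcal A}(jR)$ minus the value of $Y$ at level $(j-q)R$ with $t$ rounds left.

By (P5) and (P2), $L$ is nonincreasing in $t$. Hence $L(t,0)\le0$ and $L(t,q)\le L(0,q)\le B$. For $t,q\ge1$, equations (13) read
$$\rho=L(t-1,q)-L(t,q),\qquad D=L(t,q)-L(t-1,q-1).$$

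We show by induction on $q+p\ge1$, with $p\ge0$, that
$$L(q+p-1,q)\le\phi(q,p)\triangleq\nu_nR\,b_q^2z_p+3n\eta Rq .$$
This holds for $q=0$. It holds for $p=0$ because $\phi(q,0)\ge B$ when $q\ge1$.

Suppose it fails at a pair $q,p\ge1$ but holds at $(q,p-1)$ and $(q-1,p)$. At $t=q+p-1$ we then have
$$\rho<\phi(q,p-1)-\phi(q,p)=\nu_nR\,b_q^2z_p^2$$
and
$$D>\phi(q,p)-\phi(q-1,p)=\nu_nR\,b_qz_p+3n\eta R .$$
Together these give $D>\sqrt{\nu_nR\rho}+3n\eta R$, contradicting (P2).

Now take $q=j$ and $p=T-J+1$. Since $j+p-1\le T$,
$$W_{\mathcal A}(jR)-\sum_{i\in\mathcal A}V_i=L(T,j)\le\phi(j,p)\le\phi(J,p).$$
For any $G\le K$, the choice $j=\lceil G/R\rceil$ gives $W_{\mathcal A}(jR)\ge W_{\mathcal A}(G)-R$. The claim follows. ∎

**Claim 2.** If $0<\varepsilon\le K$ and $B\ge4K$, every $\varepsilon$-efficient classic schedule has total reward at least $K+\nu_NK^2/(4\varepsilon)$.

*Proof.* Put $y=2\varepsilon/K$, $r=y^2/\nu_N$ and $d=y+r$. Give every player the benefit function
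$$h_i(G)=\frac{1+d}{N}\min\{G,K\}.$$
Since $y\le2$ and $\nu_N\ge4$, we have $d\le3$. So the profile is admissible, and $W^*_{\mathcal V}=dK$. By (10) and (12), the players have equal continuation payoffs at every node.

Take $\mathcal A=\mathcal V$ and $N\eta^2\le r$. Let $\bar R_a$ be the total reward of the subtree at $a$. We show that
$$Y(a)\le dG_a+r\bar R_a .$$
This holds at the leaves. Suppose it holds at $a^+$ and $a^-$ but fails at $a$, where the reward is $R$. Since $\bar R_{a^\pm}\le\bar R_a-R$, equations (13) give
$$\rho>rR\ge N\eta^2R,\qquad D<(d-r)R=yR .$$
But (P3) then gives $D=\sqrt{\nu_NR\rho}>yR$, a contradiction.

At the root we obtain $\mathrm{Loss}_{\mathcal V}\ge dK-r\bar R$. So $\varepsilon$-efficiency requires
$$\bar R\ge\frac{dK-\varepsilon}{r}=K+\frac{\varepsilon}{r}=K+\frac{\nu_NK^2}{4\varepsilon}.\qquad∎$$

It remains to estimate the two sequences. We have $b_q\ge(q+1)/2$ for $q\geq1$. For $q\ge2$ it follows that
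$$b_q-b_{q-1}\le\frac12+\frac1{8b_{q-1}}\le\frac12+\frac1{4q}.$$
Hence $b_J\le(J+1)/2+(\ln J)/4$.

Since $z_p\le\sqrt{z_{p-1}}$, we have $z_\ell\le2$ for $\ell=\lceil\log_2\log_2(2+B/R)\rceil$. Thus $z_p\le1$ for $p>\ell$. The identity
$$\frac1{z_p}-\frac1{z_{p-1}}=\frac1{1+z_p}$$
first gives $z_{\ell+k}\le2/k$ for $k\ge1$. Using it again with $1/(1+z)\ge1-z$ gives $1/z_{\ell+k}\ge k-2(1+\ln k)$.

As $J\to\infty$, we have $\ell=O(\log\log J)$ and $(T-J)/J\to(\bar R-K)/K$. Therefore
$$\limsup_{J\to\infty}R\,b_J^2\,z_{T-J+1}\le\frac{K^2}{4(\bar R-K)},$$
and Claim 1 yields (14). If $\bar R$ exceeds the right side of (15), then (14) shows that the uniform schedule is $\varepsilon$-efficient for all large $J$. Its reward per round, $K/J$, is arbitrarily small. Claim 2 gives the reverse inequality. ∎

**Remark V.1.** For smooth concave benefits, the first-order conditions of a single classic lottery that is held give $\sum_ih_i'(G)-1\le(N-1)G/(R+G)$, with $G$ at most the optimal level [8]. Its loss is therefore at most $(N-1)K^2/(4R)$. For large $N$, the total in (15) is about the single reward that this bound calls for. What the sequence adds is that the reward can be split arbitrarily finely and that concavity is not needed.

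### B. Least number of rounds

The *bisection schedule* has $T$ rounds. With $\delta=K/(2^T-1)$ and $R\le\delta$, round $k$ has unit $\Delta_k=2^{T-k}\delta$, reward $R$ and perturbation $\Delta_k-R$. It is nested. Bisection on marginal benefits can miss the global optimum of a nonconcave function. Here the players anticipate the later rounds, so each round compares the best outcomes of the two halves.

**Theorem V.2.** Under Assumption II.1 and the bisection schedule, every group $\mathcal A$ of $n$ players satisfies
$$\mathrm{Loss}_{\mathcal A}\le\frac{K}{2^T-1}+T\big(\sqrt{\nu_nRB}+3n\eta R\big).$$
Hence an $\varepsilon$-efficient schedule of depth $T\ge1$ exists if $\varepsilon>K/(2^T-1)$. If $B\ge2K$, no schedule of depth at most $T$ is $\varepsilon$-efficient when $\varepsilon<K/(2^T-1)$.

*Proof.* The levels at the leaves are $0,\delta,\dots,K$. By (P5) and (P2), all continuation payoffs of player $i$ lie in $[0,h_i(K)]$, so $0\le\rho\le B$. By (P2) and (13),
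$$Y(a)\ge\max\{Y(a^-),Y(a^+)\}-\sqrt{\nu_nRB}-3n\eta R .$$
Apply this along the path to the leaf that is best for $\mathcal A$. Rounding a level up to a multiple of $\delta$ lowers $W_{\mathcal A}$ by at most $\delta$. This proves the bound, and a small $R$ gives the existence statement.

Conversely, consider any schedule of depth at most $T$. Its leaves have level $0$ and at most $2^T-1$ positive levels. For $\theta\in(0,K]$, the profile $h_i=(B/N)\mathbf 1\{G\ge\theta\}$ is admissible, with $W^*_{\mathcal V}=B-\theta$. By (5), the aggregate payoff exceeds the largest value of $W_{\mathcal V}$ at a leaf by at most $\eta^2\bar R$, which vanishes as $\eta\to0$.

If all levels are below $K$, the choice $\theta=K$ forces $\varepsilon\ge B-K\ge\delta$. Otherwise there are consecutive levels $G'<G''$ with $G'<K$ and $G''-G'\ge\delta$. A threshold $\theta$ just above $G'$ forces $\varepsilon\ge\min\{B-\theta,\,G''-\theta\}$. Letting $\theta\downarrow G'$ gives $\varepsilon\ge\delta$. ∎

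### C. Risk aversion, income effects and wealth limits

We now replace Assumption II.1. Player $i$ has wealth $w_i>0$, invests at most $w_i$, and maximizes the expectation of a utility $U_i(w,G)$ of final wealth and the good.

**Assumption V.1.** On $[0,\infty)\times[0,K]$, each $U_i$ is nondecreasing in $G$. It is concave and continuously differentiable in $w$, with $\partial_wU_i>0$. For all $G\le K$,
$$U_i(w_i,K)-U_i(w_i,0)\le B\,\partial_wU_i(w_i,G).$$

The *descending schedule* offers $\Delta_k=K(T+1-k)/T$ in round $k=1,\dots,T$, with reward $R\le K/T$ and perturbation $\Delta_k-R$. It stops at the first success. The next theorem says that no group can match its equilibrium utilities with a sure allocation of its own and have more than a small sum left over.

**Theorem V.3.** Under Assumption V.1, the descending schedule has exactly one equilibrium. Its expected utilities satisfy $V_i\ge U_i(w_i,0)$. Suppose a group $\mathcal A$ of $n$ players, a level $G\in[0,K]$ and payments $\tau_i\le w_i$ of either sign satisfy $U_i(w_i-\tau_i,G)\ge V_i$ for all $i\in\mathcal A$. Then
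$$\sum_{i\in\mathcal A}\tau_i-G\le\frac KT+(n+1)\sqrt{RB}+3n\eta R .$$

*Proof.* Put $V_i^{T+1}=U_i(w_i,0)$. Up to an additive constant, round $k$ has payoffs $\pi(\bar s)f_i(s_i)$, where
$$f_i(s_i)=U_i(w_i-s_i,\Delta_k)-V_i^{k+1}.$$
So (P1) applies. The proof of (P4) gives a unique equilibrium, with $V_i^k=V_i^{k+1}+\pi f_i(s_i^*)$ and $V_i=V_i^1$.

Every later outcome has less of the good and wealth at most $w_i$. Hence $f_i(0)\ge0$, and so $f_i(s_i^*)\ge0$. It follows that $V_i^1\ge\dots\ge V_i^{T+1}=U_i(w_i,0)$.

Choose the round $k$ with the smallest $\Delta_k\ge G$, so that $\Delta_k\le G+K/T$. Consider $i\in\mathcal A$ with $\tau_i>s_i^*$. Then $s_i^*<w_i$. The hypothesis and concavity give
$$\pi f_i(s_i^*)\le V_i^1-V_i^{k+1}\le f_i(\tau_i)\le f_i(s_i^*)-|f_i'(s_i^*)|\,(\tau_i-s_i^*).$$
By (9), $\tau_i-s_i^*\le(1-\pi)\psi_i(s_i^*)\le(1-\pi)m$. The bound $\tau_i-s_i^*\le(1-\pi)m$ is trivial when $\tau_i\le s_i^*$. Summing over the group,
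$$\sum_{i\in\mathcal A}\tau_i\le\Delta_k+x+n(1-\pi)m .$$

If $x<\eta R$, the last two terms total at most $3n\eta R$ by (4). Otherwise they equal $(n+1)x$, and some player $j$ invests. For this player, $f_j(s_j^*)\le U_j(w_j,K)-U_j(w_j,0)$ and $|f_j'(s_j^*)|\ge\partial_wU_j(w_j,\Delta_k)$. So (4), (9) and Assumption V.1 give
$$x^2/R\le m\le\psi_j(s_j^*)\le B .$$
Thus $x\le\sqrt{RB}$, which completes the proof. ∎

## VI. Case study

Read example (2) as a demand response problem with two end-users. One unit of shifted demand relieves the line serving user 1, and two units also relieve the line serving user 2. No pure equilibrium of a single classic lottery obtains more than half of the optimal payoff $1$.

Suppose the planner uses the bound $K=3$ and runs the bisection schedule with $T=2$, so the units are $2$ and $1$. Let $R\to0$. By (4) and (10), a round with $\sum_iv_i>\Delta$ then has $x\to0$ and $\pi\to1$. In the limit, $m$ solves $\sum_i\max\{v_i-m,0\}=\Delta$. Backward induction gives the following limits.

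| Node | Unit | $v$ | Investments | Continuation payoffs |
|---|---|---|---|---|
| Round 2 after a success | $1$ | $(0,\,0)$ | $(0,\,0)$ | $(3/2,\,3/2)$ |
| Round 2 after a failure | $1$ | $(3/2,\,0)$ | $(1,\,0)$ | $(1/2,\,0)$ |
| Round 1 | $2$ | $(1,\,3/2)$ | $(3/4,\,5/4)$ | $(3/4,\,1/4)$ |

The aggregate payoff tends to the optimum. User 1 helps to finance the larger project because it would otherwise pay for the smaller one alone.

Classic odds also suffice. Here $\nu_2=9/2$. By (14), any total reward above $104.25$, divided into sufficiently small equal rewards, yields an aggregate payoff of at least $0.9$ for small $\eta$.

## VII. Conclusions

When proceeds are converted into the good at random and in whole units, a sequence of arbitrarily small lotteries brings risk-neutral players close to the social optimum in a unique equilibrium. It needs no fines, no concavity, and only bounds on the benefit functions. Within this class of schedules we determined the infimum of the total reward under classic odds and, up to rounding, the least number of rounds under perturbed odds.

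The results assume that the players know each other's preferences and do not discount. Uniqueness also relies on their responding to the small success probabilities in (3). We make no claim about repeated lotteries whose net profits accumulate deterministically.

## References

[1] M. Walker, "A simple incentive compatible scheme for attaining Lindahl allocations," *Econometrica*, vol. 49, 1981.

[2] J. Moore and R. Repullo, "Subgame perfect implementation," *Econometrica*, vol. 56, 1988.

[3] D. Abreu and H. Matsushima, "Virtual implementation in iteratively undominated strategies: Complete information," *Econometrica*, vol. 60, 1992.

[4] J. Morgan, "Financing public goods by means of lotteries," *Review of Economic Studies*, vol. 67, 2000.

[5] J. Franke and W. Leininger, "On the efficient provision of public goods by means of biased lotteries: The two player case," *Economics Letters*, vol. 125, 2014.

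[6] J. Franke and W. Leininger, "Lotteries and Lindahl prices in public good provision," *Journal of Public Economic Theory*, vol. 20, 2018.

[7] T. X. Liu, J. Lu and Z. Wang, "Efficient public good provision by lotteries with nonlinear pricing," *Journal of Economic Behavior & Organization*, 2022.

[8] H. Kim and M. Zhu, "Optimal bi-level lottery design for multi-agent systems," arXiv:1907.07867, 2019.

[9] V. Buterin, Z. Hitzig and E. G. Weyl, "A flexible design for funding public goods," *Management Science*, vol. 65, 2019; arXiv:1809.06421.

[10] M. Bagnoli and B. L. Lipman, "Provision of public goods: Fully implementing the core through private contributions," *Review of Economic Studies*, vol. 56, 1989.

[11] M. Bagnoli, S. Ben-David and M. McKee, "Voluntary provision of public goods: The multiple unit case," *Journal of Public Economics*, vol. 47, 1992.

[12] A. Tabarrok, "The private provision of public goods via dominant assurance contracts," *Public Choice*, vol. 96, 1998.

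[13] R. Zubrickas, "The provision point mechanism with refund bonuses," *Journal of Public Economics*, vol. 120, 2014.

[14] L. M. Marx and S. A. Matthews, "Dynamic voluntary contribution to a public project," *Review of Economic Studies*, vol. 67, 2000.

[15] J. Nash, "Two-person cooperative games," *Econometrica*, vol. 21, 1953.

[16] S. Nitzan and R. E. Romano, "Private provision of a discrete public good with uncertain cost," *Journal of Public Economics*, vol. 42, 1990.

[17] S. Barbieri and D. A. Malueg, "Threshold uncertainty in the private-information subscription game," *Journal of Public Economics*, vol. 94, 2010.

[18] A. Neyman, "Correlated equilibrium and potential games," *International Journal of Game Theory*, vol. 26, 1997.

[19] T. Ui, "Correlated equilibrium and concave games," *International Journal of Game Theory*, vol. 37, 2008.

[20] P. Champsaur, "How to share the cost of a public good?," *International Journal of Game Theory*, vol. 4, 1975.

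[21] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady*, vol. 27, 1983.
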